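# How Much of the Model Does CoCoA Learn? The Lyapunov Spectrum of Distributed Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continual linear regression with the distributed algorithm CoCoA, where $p$ parameters are split evenly over $K$ nodes and each task brings $n\le p/K$ Gaussian samples. The expected generalization error is known to diverge when the network is too large, even if all tasks are noiseless and share one solution. We ask in how many directions the algorithm fails on the stream that it actually receives. We answer by determining its Lyapunov spectrum, with an explicit error term in finite dimensions and in closed form in high dimensions. Almost surely, the targets that CoCoA learns form a subspace whose relative dimension tends to $\min\{1,K_c/K\}$, where $K_c=(p+n)/(2n)$. This fraction always exceeds one half. The codimension is, to leading order, the number of randomly initialized runs that must be merged to remove the divergence. At the local interpolation threshold, where the expected error is infinite after one task, the limiting exponents pair up as $\pm\lambda$. The proof replaces the rotation invariance behind Newman's formula with a reverse Jensen inequality for minors of Haar matrices and a concavity property of squared minors.

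## I. Introduction

A continual learner receives tasks one at a time and keeps a single model for all of them. In overparameterized linear regression, fitting each task with the smallest change of parameters is an orthogonal projection. If the tasks share a solution, the distance to it never increases. Much of the theory of forgetting rests on this geometry [3], [4].

The geometry changes when the parameters are distributed over a network. In CoCoA [2], each node inverts only its own block of regressors, and the projection becomes oblique. Hellkvist, Özçelikkale and Ahlén showed that this can cause a large error on a single task [5], and observed divergence under task repetition [6]. In [1] they computed the expected generalization error over a stream of independent Gaussian tasks. For equal nodes and noiseless tasks with a common solution, it is proportional to $h^T$ after $T$ tasks. The factor $h$ exceeds one in large networks, and is infinite when the local problems are square.

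This expectation is the same for all targets of a given norm. It cannot distinguish an algorithm that amplifies one direction from one that amplifies all of them. It also does not say whether divergence is typical or is caused by rare streams. We therefore ask: *on a typical stream of tasks, how much of the parameter space does CoCoA learn, and how fast?*

The answer is given by the Lyapunov exponents of a product of random oblique projections. Newman [7] showed how to compute such exponents under invariance with respect to all rotations. The later results for Gaussian and truncated orthogonal or unitary factors rely on this invariance [8]–[10]. Kargin's formula [11] concerns free operators, so the dimension is infinite before the product is formed. CoCoA is invariant only under rotations *within* each node, and continual learning requires $T\to\infty$ at a fixed dimension. The growth of a subspace then depends on how it is spread over the nodes, and this spread must be controlled for all time.

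**The contributions are as follows:**

- We express the partial sums of the Lyapunov exponents by an explicit binomial sum. The error is $O(\log p)$ away from the local interpolation threshold, and $O(\sqrt p\log^2p)$ up to and including it.
- We obtain the limiting spectrum, and show that the learned fraction of the parameter space is $\min\{1,K_c/K\}$.
- We show that in high dimensions the mean-square rate of [1] is also the almost sure rate, for every nonzero target.
- We find the error rate of the best affine combination of several runs. Beyond the critical network size, the number of runs needed for convergence is proportional to $p$.

Several ideas in the proofs have precedents. Normalized elementary symmetric polynomials are the basic objects of finite free probability [12], and their ratios describe long finite free products [13]. The limiting spectrum of a harmonic mean of Wishart matrices is due to Lodhia [14]; we derive the finite-dimensional counterpart that we need. Lemma 2 is in the spirit of Barvinok's determinant estimators [15]. Lemma 3 uses Gurvits's capacity method [16], and its factor $1/2$ is related to fractional log-concavity [17]. To our knowledge, these two lemmas and their use for Lyapunov exponents are new.

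Section II states the problem and Section III presents the results. Section IV evaluates them, and Sections V and VI contain the discussion and conclusions. The proofs are in the Appendix.

**Notation:** We write $A^+$ for the pseudoinverse, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $e_j(Y)$ for the $j$th elementary symmetric polynomial of the eigenvalues of $Y$. Logarithms are natural, $\log^\pm z=\max\{0,\pm\log z\}$, and $H$ is the binary entropy. A Haar matrix is uniformly distributed on the full orthogonal group. The letter $C$ denotes an absolute constant, while constants in $O(\cdot)$ may depend on $K$.

## II. Problem Statement

### A. Tasks and Network

Task $t$ consists of $A_t\in\mathbb R^{n\times p}$ and $y_t=A_tw_t^*+z_t$. Node $k$ holds the block $A_{t,k}$ of $A_t=[A_{t,1},\dots,A_{t,K}]$. The following assumptions hold throughout.

**Assumption 1.** *The entries of $A_1,A_2,\dots$ are independent standard Gaussian variables.*

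**Assumption 2.** *There are $K\ge2$ nodes, each with $q=p/K\ge2$ parameters, and $1\le n\le q$.*

We call the stream *consistent* if $w_t^*=w^*$ and $z_t=0$ for all $t$. This is the setting of the convergence and divergence examples in [1].

### B. Distributed Continual Learning with CoCoA

The blocks have full row rank almost surely. By [1, Lemmas 1 and 2], any positive number of CoCoA iterations on task $t$ gives

$$
\hat w_t=P_t\hat w_{t-1}+\bar A_ty_t,\qquad P_t=I-\bar A_tA_t,\qquad 
\bar A_t=\frac1K\begin{bmatrix}A_{t,1}^+\\ \vdots\\ A_{t,K}^+\end{bmatrix}. \tag{1}
$$

Since $A_t\bar A_t=I$, the matrix $P_t$ is a projection onto $\ker A_t$. Let $M_T=P_T\cdots P_1$. Whatever the tasks and the noise, two runs on the same stream differ by $M_T$ times their initial difference. On a consistent stream, the generalization error is

$$
\|\hat w_T-w^*\|^2=\|M_T(\hat w_0-w^*)\|^2 .
$$

### C. Performance Metrics

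*1) Lyapunov exponents:* We have $\mathbb E\log^+\|P_t\|<\infty$. By the multiplicative ergodic theorem for possibly singular matrices [18], the limits

$$
\lambda_i=\lim_{T\to\infty}\tfrac1T\log\sigma_i(M_T)\in[-\infty,\infty)
$$

exist almost surely and are deterministic. Moreover, almost surely the rate $\lim_T\frac1T\log\|M_Tw\|$ exists for every $w$. The vectors with rate at most $c$ form a subspace of dimension $\#\{i:\lambda_i\le c\}$. The last $n$ exponents are $-\infty$, because $P_t$ has rank $p-n$.

*2) Learned subspace:* Let $\mathcal L=\{w:M_Tw\to0\}$. Given the regressors, these are exactly the targets that CoCoA recovers from $\hat w_0=0$ on a consistent stream.

*3) Merged error:* Consider $R$ runs on one consistent stream, with independent standard Gaussian initializations. The error of their best affine combination is

$$
g_T^{(R)}=\min_{\alpha_1+\dots+\alpha_R=1}\Big\|\sum_{i=1}^R\alpha_i\hat w_T^{(i)}-w^*\Big\|^2 .
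$$

### D. A Benchmark: The Expected Error

For $n\le q-2$, [1, Corollary 1] can be written as

$$
\mathbb E\|M_Tw\|^2=h^T\|w\|^2,\qquad h=1-\frac{2n}p+\frac np\cdot\frac{p-n-1}{p-Kn-K}. \tag{2}
$$

For $n\in\{q-1,q\}$ and $w\ne0$, the expectation is infinite already at $T=1$.

## III. Lyapunov Spectrum

### A. Preliminaries

We drop the task index when discussing one task. Let

$$
S_k=A_kA_k^\top,\qquad S=\sum_kS_k,\qquad Z=\frac1{K^2}S^{1/2}\Big(\sum_kS_k^{-1}\Big)S^{1/2}.
$$

The matrix $Z$ compares the arithmetic and harmonic means of the local Gram matrices. Let $C_k$ be the lower triangular Cholesky factor of $S_k$, and put $L=\operatorname{diag}(C_1,I_{q-n},\dots,C_K,I_{q-n})$.

**Lemma 1.** *(a) We can write $P=O^\top\hat PO$ with $\hat P=L^{-1}\Pi_0L$. Here $\Pi_0$ is a deterministic orthogonal projection, and $O=\operatorname{diag}(O_1,\dots,O_K)$ has independent Haar blocks that are independent of $L$. If $n<q$, then $\hat P$ commutes with the sign change of the last coordinate of any node.*

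*(b) The eigenvalues of $PP^\top$ are $n$ zeros, $p-2n$ ones, and the eigenvalues of $Z$. The nonzero squared singular values of $I-P$ are the eigenvalues of $Z$.*

Proof: See Appendix B.

### B. The Spectrum

Our main result is the following.

**Theorem 1.** *Let $d\le p-n$ be a multiple of $K$. Then*

$$
2\sum_{i=1}^d\lambda_i=\log\left[\binom pd^{-1}\sum_{j}\binom{p-2n}{d-j}\binom nj\prod_{i=1}^j\frac{p-n+i}{p-Kn+i}\right]+O(\varepsilon_p), \tag{3}
$$

*uniformly in $n$ and $d$, where $\varepsilon_p=\sqrt p\log^2p$. If $n\le(1-\eta)q$ for a fixed $\eta>0$, one may take $\varepsilon_p=\log p$, with a constant that also depends on $\eta$.*

Proof: See Appendix C.

The left side of (3) is the growth rate of squared $d$-dimensional volumes. We split a volume element according to how many of its $d$ factors lie at each node. A concavity argument shows that the even split grows fastest on average over the local rotations. A reverse Jensen inequality then shows that typical streams attain this average.

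For the limiting results, $K$ is fixed and

$$
p\to\infty,\qquad n/p\to\nu\in(0,1/K]. \tag{4}
$$

The limit $T\to\infty$ is always taken first.

**Theorem 2.** *For $0<\theta<\nu$, define*

$$
u=\frac{\theta(1-K\nu+\theta)}{(\nu-\theta)(1-\nu+\theta)},\qquad x=\theta+(1-2\nu)\frac u{1+u}. \tag{5}
$$

*The map $\theta\mapsto x$ is an increasing bijection onto $(0,1-\nu)$. Under (4), if $d/p\to x$, then*

$$
\lambda_d\to\lambda(x)=\frac12\log\frac{x}{(1-x)u}. \tag{6}
$$

Proof: See Appendix D.

### C. The Learned Fraction

Inverting (5) generally requires solving a quadratic equation. In the equation $\lambda(x)=0$, however, the quadratic terms cancel. Define

$$
K_c=\frac{1+\nu}{2\nu},\qquad x_*=\max\Big\{0,\,1-\frac{K_c}K\Big\}.
$$

**Corollary 1.** *We have $\lambda(x)>0$ for $x<x_*$ and $\lambda(x)<0$ for $x>x_*$. Under (4), the number of positive exponents is $x_*p+o(p)$, and almost surely*

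$$
\frac{\dim\mathcal L}p=\min\Big\{1,\frac{K_c}K\Big\}+o(1). \tag{7}
$$

Proof: See Appendix E.

**Remark 1.** Since $K\nu\le1$, the limiting fraction in (7) is at least $(K+1)/(2K)$. Thus CoCoA learns more than half of the directions even when its expected error is infinite.

The subspace $\mathcal L$ depends on the regressors. The next result shows that a target fixed in advance always sees the top exponent.

**Corollary 2.** *On a consistent stream with $\hat w_0=0$ and any fixed $w^*\ne0$, almost surely $\frac1T\log\|\hat w_T-w^*\|^2\to2\lambda_1$. Under (4),*

$$
e^{2\lambda_1}\to h_\infty=1-2\nu+\frac{\nu(1-\nu)}{1-K\nu},
$$

*where $h_\infty=\infty$ if $K\nu=1$. Hence, for large $p$, the error almost surely tends to zero if $K<K_c$ and to infinity if $K>K_c$.*

Proof: See Appendix E.

Since $h_\infty$ is the limit of $h$ in (2), the divergence found in [1] is typical in high dimensions. The other exponents describe what merging can achieve.

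**Corollary 3.** *If $\lambda_R$ is finite, then almost surely $\frac1T\log g_T^{(R)}\to2\lambda_R$. Under (4), let $R/p\to x\in(0,1-\nu)$. For large $p$, the merged error almost surely diverges if $x<x_*$ and tends to zero if $x>x_*$.*

Proof: See Appendix E.

In particular, when $K>K_c$, no affine combination of $o(p)$ runs converges, even if its weights are chosen with knowledge of $w^*$.

### D. Special Case of Square Local Problems

**Corollary 4.** *If $K\nu=1$, then*

$$
\lambda(x)=\frac12\log\frac{(x+\nu)(1-\nu-x)}{x(1-x)},\qquad\text{and hence}\qquad \lambda(1-\nu-x)=-\lambda(x). \tag{8}
$$

Proof: See Appendix E.

At the local interpolation threshold, each rate of expansion is therefore matched by an equal rate of contraction.

### E. Comparison with Centralized Continual Learning

Setting $K=1$ in (5) and (6) gives $e^{2\lambda(x)}=(1-\nu-x)/(1-x)$. This is the known spectrum of products of random orthogonal projections, or equivalently of truncated orthogonal matrices [8], [9].

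For fixed $\theta$, the value of $u$ decreases with $K$. Solving (5) at a fixed $x$ therefore gives a larger $\theta$ and a smaller $u$. Thus $\lambda(x)$ increases strictly with $K$ for every $x$. At a fixed ratio $n/p$, adding nodes raises the entire finite spectrum.

## IV. Numerical Illustration

The values below are evaluations of the limiting formulas, not simulations.

**Example 1.** The divergent example of [1] has $n=15$, $p=40$ and $K=2$. At these proportions, $K_c=11/6$. In high dimensions, one twelfth of the directions are unstable and the other eleven twelfths are learned.

**Example 2.** The overparameterized experiments in [1] with $n=32$ and $p=1024$ have $\nu=1/32$. At this ratio $K_c=16.5$, and we obtain:

| $K$ | 2 | 8 | 16 | 20 | 24 | 32 |
|---|---|---|---|---|---|---|
| Error factor per task, $h_\infty$ | 0.970 | 0.978 | 0.998 | 1.018 | 1.059 | $\infty$ |
| Learned fraction | 1 | 1 | 1 | 0.825 | 0.688 | 0.516 |

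At $K=20$ the error grows by less than 2% per task, yet more than a sixth of the directions are unstable.

## V. Discussions

Our results cover isotropic Gaussian regressors, equal nodes, fixed $K$ and $n\le p/K$. They do not cover the unequal partitions or the locally underparameterized one-shot updates that are also treated in [1]. Equal sizes are used to identify the fastest-growing split of a volume element. For unequal nodes, that split would have to be found by optimization.

Lemmas 2 and 3 in the Appendix do not refer to CoCoA. They may be useful for other random products that are invariant only within blocks.

## VI. Conclusions

We have determined the high-dimensional Lyapunov spectrum of continual learning with CoCoA. Its upper edge is the known mean-square rate. The rest of the spectrum shows that divergence is partial: beyond the critical size $K_c$, a network of $K$ nodes still learns a fraction $K_c/K$ of the parameter space.

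## Appendix

### A. Preliminaries

A *minor form* of an $m\times m$ matrix $U$ is a linear combination of its minors $\det U_{I,J}$ of all orders, including the empty minor $1$. The coefficients may be vectors in a Euclidean space. If $U$ is Haar, then

$$
\mathbb E[\det U_{I,J}\det U_{I',J'}]=\mathbb 1\{I=I',\,J=J'\}\Big/\binom m{|I|}. \tag{9}
$$

Indeed, sign changes of rows and columns give the orthogonality. The variance follows from $\sum_J(\det U_{I,J})^2=1$ and symmetry.

**Lemma 2 (reverse Jensen inequality).** *Let $U_1,\dots,U_K$ be independent $m\times m$ Haar matrices, where $K\ge1$. Let $F=\|f\|^2$, where $f$ is a minor form in each $U_k$. Let $\tilde F$ be the average of $F$ over the $2^K$ sign changes of their last rows. Then*

$$
\mathbb E\log\tilde F\ge\log\mathbb EF-CK\log(m+1).
$$

Proof: See Appendix F. The example $f=1-\det U_1$ shows that the sign average is needed.

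The *type* of a set $I\subset\{1,\dots,p\}$ of size $d$ is the vector $\mathbf d=(d_1,\dots,d_K)$ that counts its elements at each node. There are at most $(q+1)^K$ types, and $N(\mathbf d)=\prod_k\binom q{d_k}$ sets of type $\mathbf d$. When $K$ divides $d$, the balanced type $\mathbf b=(d/K,\dots,d/K)$ maximizes $N$. For a $p\times p$ matrix $P$, put

$$
a(\mathbf c,\mathbf d)=\sum_{I\text{ of type }\mathbf c}\ \sum_{J\text{ of type }\mathbf d}(\det P_{I,J})^2,\qquad 
\bar a(\mathbf c,\mathbf d)=\frac{a(\mathbf c,\mathbf d)}{\sqrt{N(\mathbf c)N(\mathbf d)}} .
$$

**Lemma 3 (balancing).** *Let $K$ divide $d$, and let $\tau$ be the cyclic shift of the nodes. For every real matrix $P$ and all types $\mathbf c,\mathbf d$ of size $d$,*

$$
\frac1K\sum_{l=1}^K\log\bar a(\tau^l\mathbf c,\tau^l\mathbf d)\le\log\bar a(\mathbf b,\mathbf b)+3K\log(q+1).
$$

Proof: See Appendix G.

For positive definite $Y,Y'$, let $\delta(Y,Y')$ be the sum of $|\log\mu|$ over the eigenvalues $\mu$ of $Y^{-1}Y'$. We call $\Psi(S_1,\dots,S_K)$ *Lipschitz* if it changes by at most $\sum_k\delta(S_k,S_k')$ when each $S_k$ is replaced by $S_k'$.

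**Lemma 4 (concentration).** *For any nonempty family of at most $(q+1)^{2K}$ Lipschitz functions $\Psi_\alpha$,*

$$
\mathbb E\log\sum_\alpha e^{\Psi_\alpha}=\max_\alpha\mathbb E\Psi_\alpha+O(\varepsilon_p),
$$

*with $\varepsilon_p$ as in Theorem 1.*

Proof: See Appendix H.

We use standard properties of Wishart matrices, including the Bartlett decomposition, from [19, Ch. 3].

### B. Proof of Lemma 1

(a) Gram–Schmidt orthogonalization of the rows, followed by a uniformly random completion of the basis, gives $A_k=[C_k,\,0]\,O_k$. Here $O_k$ is Haar and independent of $C_k$. Let $E\in\mathbb R^{p\times n}$ be a stack of $K$ copies of $[I_n,\,0]^\top$. Then $A=E^\top LO$ and $\bar A=K^{-1}O^\top L^{-1}E$. The representation follows with $\Pi_0=I-EE^\top/K$. If $n<q$, both $L$ and $\Pi_0$ commute with the stated sign changes.

(b) Put $B=\bar A-A^+$. Its columns lie in $\ker A$, and $B^\top B=\bar A^\top\bar A-S^{-1}$. Since $P=(I-A^+A)-BA$,

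$$
PP^\top=(I-A^+A)+BSB^\top,\qquad S^{1/2}B^\top BS^{1/2}=Z-I .
$$

As $\dim\ker A=p-n\ge n$, the first claim follows. The second follows from $I-P=\bar AA$ and $S^{1/2}\bar A^\top\bar AS^{1/2}=Z$. ∎

### C. Proof of Theorem 1

Write $P^\wedge$ for the $d$th exterior power of $P$, whose entries are the minors of order $d$. By the subadditive ergodic theorem,

$$
\Gamma_d:=2\sum_{i\le d}\lambda_i=\lim_{T\to\infty}\tfrac1T\,\mathbb E\log\|M_T^\wedge\|_F^2 .
$$

Let $\Pi_{\mathbf d}$ project onto the coordinates of type $\mathbf d$. It commutes with the exterior power of any block diagonal matrix. Hence $a(\mathbf c,\mathbf d)=\|\Pi_{\mathbf c}P^\wedge\Pi_{\mathbf d}\|_F^2$ is the same for $P$ and $\hat P$, and depends only on $S_1,\dots,S_K$. For any $v\in\wedge^d\mathbb R^p$, (9) gives

$$
\mathbb E_O\|\Pi_{\mathbf c}P^\wedge v\|^2=\mathbb E_O\|\Pi_{\mathbf c}\hat P^\wedge O^\wedge v\|^2=\sum_{\mathbf d}\frac{a(\mathbf c,\mathbf d)}{N(\mathbf d)}\|\Pi_{\mathbf d}v\|^2. \tag{10}
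$$

*Step 1: The balanced type dominates.* Replacing each $S_k$ by $S_k'$ replaces $\hat P$ by $X^{-1}\hat PX$, where $X=L^{-1}L'$ is block diagonal. Apart from ones, the squared singular values of $X$ are the eigenvalues of the matrices $S_k^{-1}S_k'$. Therefore

$$
\|X^\wedge\|^2\,\|(X^{-1})^\wedge\|^2\le\exp\sum_k\delta(S_k,S_k').
$$

It follows that each $a(\mathbf c,\mathbf d)$ either vanishes identically or has a Lipschitz logarithm. The same argument for $I-\hat P$, with Lemma 1(b), shows that $\log e_j(Z)$ is Lipschitz. So is $\log e_j(S_k^{-1})=\log\|\wedge^jC_k^{-1}\|_F^2$.

Put $\beta=\mathbb E\log\bar a(\mathbf b,\mathbf b)$ and $\hat a=\sum_{\mathbf c,\mathbf d}\bar a(\mathbf c,\mathbf d)$. The nodes are exchangeable, so Lemma 3 gives $\mathbb E\log\bar a(\mathbf c,\mathbf d)\le\beta+O(\log p)$ for all types. Some term is nonzero because $d\le\operatorname{rank}P$, so $\beta$ is finite. Lemma 4 now gives

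$$
\mathbb E\log\hat a=\beta+O(\varepsilon_p). \tag{11}
$$

We have $a(\mathbf b,\mathbf b)\le e_d(PP^\top)\le N(\mathbf b)\hat a$ and $N(\mathbf b)\le\binom pd\le(q+1)^KN(\mathbf b)$. Hence

$$
\beta=\mathbb E\log e_d(PP^\top)-\log\binom pd+O(\varepsilon_p). \tag{12}
$$

*Step 2: Upper bound.* Let $V(v)=\sum_{\mathbf d}\|\Pi_{\mathbf d}v\|^2/\sqrt{N(\mathbf d)}$, which is the square of a norm. By (10), $\mathbb E_OV(P^\wedge v)\le\hat aV(v)$. Condition on the local Gram matrices of all tasks, iterate this inequality, and sum over a basis. The conditional mean of $\|M_T^\wedge\|_F^2$ is then at most $\prod_{t\le T}\hat a_t$ times a constant independent of $T$. Jensen's inequality and (11) give

$$
\Gamma_d\le\mathbb E\log\hat a=\beta+O(\varepsilon_p).
$$

*Step 3: Lower bound.* Fix $v$ with $\Pi_{\mathbf b}v\ne0$, and let $F=\|\Pi_{\mathbf b}\hat P^\wedge O^\wedge v\|^2$. Given $L$, this is a function of the kind in Lemma 2. Keeping only the term $\mathbf d=\mathbf b$ in (10), we obtain

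$$
\mathbb E\log\tilde F\ge\log\|\Pi_{\mathbf b}v\|^2+\beta-O(\log p). \tag{13}
$$

If $n<q$, then $\tilde F=F$ by the last statement of Lemma 1(a).

If $n=q$, let $s_k$ be the last diagonal entry of $C_k$. It is the absolute value of a standard Gaussian, independent of the other entries. Changing the sign of the last row of $O_k$ has the same effect on $F$ as changing the sign of $s_k$. We may thus give the $s_k$ independent random signs without changing the law of $F$ or of $\tilde F$.

Write $L=L_0D$, where $L_0$ does not depend on $s$, and $D$ is diagonal with entries $s_1,\dots,s_K$ and ones. The entries of $\hat P^\wedge$ have degrees between $-1$ and $1$ in each $s_k$. Hence $Q=F\prod_ks_k^2$ is a nonnegative polynomial of degree at most $4K$ in the Gaussian vector $s$. The Carbery–Wright inequality [20] states that a nonzero such polynomial satisfies

$$
\mathbb P_s(Q\le\epsilon\,\mathbb E_sQ)\le CK\epsilon^{1/(4K)} .
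$$

Consequently, its sign average $\tilde Q$ satisfies $\mathbb E_s\log\tilde Q\le\log\mathbb E_sQ\le\mathbb E_s\log Q+O(1)$. Thus $\mathbb E\log\tilde F\le\mathbb E\log F+O(1)$.

In both cases, (13) holds with $F=\|\Pi_{\mathbf b}P^\wedge v\|^2$ in place of $\tilde F$, uniformly in $v$. Iterating over the independent tasks gives $\Gamma_d\ge\beta-O(\log p)$. With Step 2 and (12), this proves

$$
\Gamma_d=\mathbb E\log e_d(PP^\top)-\log\binom pd+O(\varepsilon_p). \tag{14}
$$

*Step 4: Evaluation.* Let $Y$ be a positive definite $n\times n$ random matrix whose law is invariant under orthogonal conjugation and whose log-eigenvalues are integrable. Put $\ell_j(Y)=\mathbb E\log\det Y_{[j]}$, where $Y_{[j]}$ is the leading $j\times j$ block.

Write $Y=U^\top DU$, with $U$ Haar and independent of the diagonal matrix $D$. By Cauchy–Binet, $\det Y_{[j]}$ is the squared norm of a minor form of $U$. It is unaffected by the signs of the rows of $U$. Lemma 2, Jensen's inequality and (9) give

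$$
\ell_j(Y)=\mathbb E\log e_j(Y)-\log\binom nj+O(\log p). \tag{15}
$$

Let $W$ be an $n\times n$ Wishart matrix with $m$ degrees of freedom, where $n\le m\le p$. Then $1/\det(W^{-1})_{[j]}$ is distributed as $\prod_{i=1}^j\chi^2_{m-n+i}$. Since $\mathbb E\log\chi^2_l=\log l+O(1/l)$,

$$
\ell_j(W^{-1})=\log\frac{(m-n)!}{(m-n+j)!}+O(\log p). \tag{16}
$$

Now take $Y=\sum_kS_k^{-1}$ and write $S_k^{-1}=U_k^\top D_kU_k$. By Cauchy–Binet and Laplace expansion, $\det Y_{[j]}$ is the squared norm of a minor form in each $U_k$, again unaffected by row signs. By (9), its mean given the $D_k$ is

$$
\sum_{j_1+\dots+j_K=j}\binom j{j_1,\dots,j_K}\prod_k\frac{e_{j_k}(S_k^{-1})}{\binom n{j_k}} .
$$

Applying Lemma 2 with Jensen's inequality, then Lemma 4, (15) and (16), we get

$$
\ell_j(Y)=\max_{j_1+\dots+j_K=j}\log\left[\binom j{j_1,\dots,j_K}\prod_k\frac{(q-n)!}{(q-n+j_k)!}\right]+O(\varepsilon_p).
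$$

With $m_0=p-Kn$, the expression in brackets equals

$$
\frac{m_0!}{(m_0+j)!}\binom j{j_1,\dots,j_K}\binom{m_0+j}{q-n+j_1,\dots,q-n+j_K}\Big/\binom{m_0}{q-n,\dots,q-n}.
$$

The most even choice of the $j_k$ maximizes both multinomial coefficients in the numerator. The largest multinomial coefficient with total $m$ lies between $K^m/(m+1)^K$ and $K^m$. Therefore

$$
\ell_j(K^{-2}Y)=\log\frac{m_0!}{(m_0+j)!}+O(\varepsilon_p). \tag{17}
$$

The matrix $S^{-1/2}A=[G_1,\dots,G_K]$ is uniformly distributed among matrices with orthonormal rows, and is independent of $S$. Hence $Z=K^{-2}\sum_k(G_kG_k^\top)^{-1}$ is orthogonally invariant and independent of $S$. We have $K^{-2}Y=S^{-1/2}ZS^{-1/2}$. Orthonormalizing the first $j$ columns of $S^{-1/2}$ shows that

$$
\ell_j(K^{-2}Y)=\ell_j(S^{-1})+\ell_j(Z).
$$

Combining this with (15), (17), and (16) for $m=p$, we find

$$
\mathbb E\log e_j(Z)=\log\left[\binom nj\prod_{i=1}^j\frac{p-n+i}{p-Kn+i}\right]+O(\varepsilon_p).
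$$

Finally, Lemma 1(b) gives $e_d(PP^\top)=\sum_j\binom{p-2n}{d-j}e_j(Z)$. Apply Lemma 4 to this sum and insert the result in (14). A sum of at most $n+1$ positive terms and its largest term have logarithms within $\log(n+1)$, so (3) follows. ∎

### D. Proof of Theorem 2

Both $\theta/(\nu-\theta)$ and $(1-K\nu+\theta)/(1-\nu+\theta)$ increase with $\theta$. Thus $u$ increases from $0$ to $\infty$, and $x$ increases from $0$ to $1-\nu$.

Apply Stirling's formula to (3) with $j\approx\theta p$. Along multiples $d$ of $K$ with $d/p\to x$, the ratio $\Gamma_d/p$ converges to

$$
\Gamma(x)=\max_\theta\left[(1-2\nu)H\Big(\frac{x-\theta}{1-2\nu}\Big)-\int_0^\theta\log u(s)\,ds\right]-H(x).
$$

The maximum is over $0\le\theta\le\nu$ with $0\le x-\theta\le1-2\nu$.

For $\nu<1/2$, the bracket is strictly concave in $\theta$. Its derivative vanishes when $(x-\theta)/(1-2\nu-x+\theta)=u(\theta)$, which is (5). Differentiating at this interior maximizer gives

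$$
\Gamma'(x)=-\log u-H'(x)=2\lambda(x).
$$

For $\nu=1/2$, the first entropy term is absent and $\theta=x$, so the same formula holds.

Since $\lambda_i$ is nonincreasing, $\lambda_d$ lies between the averages of the exponents over a window just before $d$ and a window just after $d$. Take windows of length about $\epsilon p$ with endpoints divisible by $K$. Letting $p\to\infty$ and then $\epsilon\to0$ gives $2\lambda_d\to\Gamma'(x)$. ∎

### E. Proofs of Corollaries 1–4

*Corollary 1.* Expanding (5) gives

$$
\frac u{1+u}=\frac{\theta(1-K\nu+\theta)}{\nu\,[1-\nu-(K-2)\theta]}, \tag{18}
$$

where the denominator is positive. By (6), $\lambda(x)$ has the sign of

$$
x-\frac u{1+u}=\theta-\frac{2\nu u}{1+u}=\theta\,\frac{(2K-1)\nu-1-K\theta}{1-\nu-(K-2)\theta}.
$$

If $K\le K_c$, this is negative for all $\theta$. Otherwise it changes sign once, at $\theta_*=((2K-1)\nu-1)/K\in(0,\nu)$. There $x=u/(1+u)=\theta_*/(2\nu)=1-K_c/K$.

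By Theorem 2 and monotonicity, both $\#\{i:\lambda_i>0\}$ and $\#\{i:\lambda_i\ge0\}$ equal $x_*p+o(p)$. By the multiplicative ergodic theorem, the codimension of $\mathcal L$ lies between these two numbers.

*Corollary 2.* We may assume that $\lambda_1$ is finite. The vectors with rate below $\lambda_1$ form a proper random subspace, whose law is invariant under rotations within the nodes. Suppose that every block of $w$ is nonzero. For any $v\ne0$, the variable $\langle v,Ow\rangle$ has no atoms, since $q\ge2$. Thus $w$ almost surely lies outside that subspace.

For any $w^*\ne0$, every block of $P_1w^*$ is almost surely nonzero. Indeed, if $w^*$ is supported on node $k$, its $k$th block becomes $(I-A_k^+A_k/K)w_k^*\neq0$. Otherwise that block is, given $A_k$, a nonconstant Gaussian vector. Applying the preceding paragraph to tasks $2,3,\dots$ proves the first claim.

As $\theta\to0$, we have $x\to0$ and $x/u\to h_\infty$. Since $\lambda_1\ge\lambda_d$, Theorem 2 gives $\liminf e^{2\lambda_1}\ge h_\infty$. If $K\nu<1$, then (2) and Jensen's inequality give $e^{2\lambda_1}\le h\to h_\infty$. Finally, $h_\infty-1$ has the sign of $K-K_c$.

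*Corollary 3.* Let $v_i=\hat w_0^{(i)}-w^*$. The distance from the origin to the affine hull of the vectors $M_Tv_i$ is a ratio of volumes:

$$
g_T^{(R)}=\frac{\|M_Tv_1\wedge\dots\wedge M_Tv_R\|^2}{\|M_T(v_2-v_1)\wedge\dots\wedge M_T(v_R-v_1)\|^2}.
$$

Apply the multiplicative ergodic theorem to the exterior powers of orders $d=R$ and $d=R-1$. Outside a proper subspace, every vector has rate $\lambda_1+\dots+\lambda_d$. A wedge of vectors that have a joint density and are independent of the regressors almost surely avoids this subspace, because a nonzero linear functional of the wedge is a nonzero polynomial. The ratio therefore has rate $2\lambda_R$. Theorem 2 and Corollary 1 give the remaining claims.

*Corollary 4.* For $K\nu=1$, (5) and (18) give $1/\theta=1/x+(K-2)/(1-\nu)$. Hence

$$
\frac1u=\Big(\frac\nu\theta-1\Big)\Big(\frac{1-\nu}\theta+1\Big)=\frac{(x+\nu)(1-\nu-x)}{x^2}.
$$

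Inserting this in (6) gives (8). ∎

### F. Proof of Lemma 2

It suffices to treat $K=1$. By (9), averaging $F$ over one matrix leaves the squared norm of a minor form in the others, so the result can be applied to one matrix at a time.

We prove by induction that the loss is at most $C\sum_{l<m}1/l$. For $m=1$, we have $\tilde F=\mathbb EF$. Let $m\ge2$, and normalize so that $\mathbb EF=1$.

Let $u_1,\dots,u_m$ be the rows of $U$, and put $u_I=\bigwedge_{i\in I}u_i$. We can write $f=\sum_I\langle\phi_I,u_I\rangle$, where $\phi_I$ is a vector-valued element of $\wedge^{|I|}\mathbb R^m$. By (9), the weights $\pi_I=\|\phi_I\|^2/\binom m{|I|}$ sum to one. Define

$$
\rho_i=\sum_{I\not\ni i}\frac{\pi_I}{m-|I|}+\sum_{I\ni i}\frac{\pi_I}{|I|}.
$$

Then $\sum_i\rho_i\le2$. Choose $i<m$ with $\rho_i\le2/(m-1)$.

*Revealing one row.* Given $u_i=\omega$, the other rows form a Haar basis of $\omega^\perp$, and $f$ is a minor form of size $m-1$ in them. For $I\not\ni i$, its coefficient is the projection of $\phi_I$ onto $\wedge^{|I|}\omega^\perp$, plus $\iota_\omega\phi_I'$. Here $\phi_I'=\pm\phi_{I\cup\{i\}}$, and $\iota_\omega$ is the adjoint of $\omega\wedge\cdot$. By (9),

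$$
G(\omega):=\mathbb E[F\mid u_i=\omega]=\sum_{I\not\ni i}\frac{\|\omega\wedge\phi_I\|^2+\|\iota_\omega\phi_I'\|^2+2\langle\omega\wedge\phi_I,\phi_I'\rangle}{\binom{m-1}{|I|}}. \tag{19}
$$

By induction, it is enough to show that $\mathbb E\log G\ge-C/(m-1)$.

*Fluctuations of $G$.* Let $j=|I|$. The quadratic form $\omega\mapsto\|\omega\wedge\phi_I\|^2$ has eigenvalues in $[0,\|\phi_I\|^2]$ and trace $(m-j)\|\phi_I\|^2$. The form $\omega\mapsto\|\iota_\omega\phi_I'\|^2$ has eigenvalues in $[0,\|\phi_I'\|^2]$ and trace $(j+1)\|\phi_I'\|^2$. The linear form $\langle\omega\wedge\phi_I,\phi_I'\rangle$ has norm at most $\|\phi_I\|\|\phi_I'\|$.

For a uniform unit vector and a symmetric $B$, we have $\operatorname{Var}(\omega^\top B\omega)\le2\operatorname{tr}(B^2)/m^2$. The three terms indexed by $I$ in (19) therefore have standard deviations at most

$$
\pi_I\sqrt{\frac2{m-j}},\qquad \pi_{I\cup\{i\}}\sqrt{\frac2{j+1}},\qquad 2\sqrt{\pi_I\pi_{I\cup\{i\}}\Big(\frac1{m-j}+\frac1{j+1}\Big)} .
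$$

By Cauchy–Schwarz, the sum of these bounds over $I$ is at most $5\sqrt{\rho_i}$.

Each centered term is the restriction to the sphere of a homogeneous polynomial of degree one or two. Gaussian hypercontractivity and polar coordinates bound its $L^4$ norm by three times its $L^2$ norm. Hence

$$
\|G-1\|_4\le15\sqrt{\rho_i}. \tag{20}
$$

*Small values of $G$.* Generate $\omega$ as a uniform point on a uniformly random great circle. On the circle, $G$ is a nonnegative trigonometric polynomial of degree at most two. It thus equals $c\prod_l|e^{\mathrm i\varphi}-\zeta_l|$, with at most four factors. The inequality

$$
|e^{\mathrm i\varphi}-\zeta|\ge(1+|\zeta|)\,\big|\sin\tfrac12(\varphi-\arg\zeta)\big|
$$

shows that $\|\log(G/G_{\max})\|_2\le C$, where $G_{\max}$ is the maximum on the circle.

Also, $G_{\max}\ge(G(\omega)+G(-\omega))/2$. By (19), the right side is a positive semidefinite quadratic form with mean one. In a suitable basis it is a convex combination of the variables $m\omega_l^2$. Convexity of $\log^-$ gives $\|\log^-G_{\max}\|_2\le\|\log^-(m\omega_1^2)\|_2\le C$. Hence $\|\log^-G\|_2\le C$.

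*Conclusion.* For $z>0$,

$$
\log z\ge(z-1)-(z-1)^2(1+4\log^-z).
$$

Since $\mathbb EG=1$, Cauchy–Schwarz and (20) give $\mathbb E\log G\ge-C\rho_i$. This completes the induction. ∎

### G. Proof of Lemma 3

Let $W=[I,\,P]$, viewed as $2K$ blocks of $q$ columns. Let $D(z)$ be diagonal with entry $z_l$ on block $l$, and put

$$
g(z)=\det\big(WD(z)W^\top\big)=\sum_\mu g_\mu z^\mu .
$$

By Cauchy–Binet, $g_\mu=a(\mathbf c,\mathbf d)$ for $\mu=(q\mathbf 1-\mathbf c,\mathbf d)$. For real $\mu\in[0,q]^{2K}$, define

$$
\kappa(\mu)=\inf_{z>0}\log\frac{g(z)}{z^\mu},\qquad \psi(\mu)=\kappa(\mu)-\frac q2\sum_{l=1}^{2K}H(\mu_l/q).
$$

*Comparison at integer points.* We follow the method of [16]. The polynomial $g$ is real stable, since it is a nonzero determinant of a linear combination of positive semidefinite matrices. Differentiation and substitution of real values preserve stability or give zero [21].

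A univariate real-rooted polynomial $\gamma$ with nonnegative coefficients has a log-concave coefficient sequence without internal zeros. If its degree is at most $q$, then

$$
\inf_{z>0}\gamma(z)/z^j\le(q+1)\gamma_j .
$$

Indeed, if $\gamma_j>0$, choose $z$ so that the $j$th term is largest. If $\gamma_j=0$, let $z$ tend to $0$ or $\infty$.

Extracting coefficients one variable at a time gives $\log g_\mu\le\kappa(\mu)\le\log g_\mu+2K\log(q+1)$. Since $0\le qH(j/q)-\log\binom qj\le\log(q+1)$, we obtain

$$
\log\bar a(\mathbf c,\mathbf d)-K\log(q+1)\le\psi(\mu)\le\log\bar a(\mathbf c,\mathbf d)+2K\log(q+1). \tag{21}
$$

*Concavity of $\psi$.* Let $\mathcal N$ be the convex hull of the exponents of $g$. Outside $\mathcal N$, we have $\kappa=-\infty$. For $\mu$ in its relative interior, the infimum is attained at a point $z=e^\xi$ where $\Phi(\xi)=\log g(e^\xi)$ has gradient $\mu$.

Let $\Theta$ be the orthogonal projection onto the row space of $WD(z)^{1/2}$. Differentiation shows that $\mu_l$ is the sum of $\Theta_{ii}$ over block $l$. Let $\Sigma=\nabla^2\Phi(\xi)$, and extend $\zeta\in\mathbb R^{2K}$ to be constant on each block. Using $\sum_j\Theta_{ij}^2=\Theta_{ii}$ and the concavity of $s(1-s)$, we find

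$$
\zeta^\top\Sigma\zeta=\frac12\sum_{i\ne j}\Theta_{ij}^2(\zeta_i-\zeta_j)^2\le2\sum_i\zeta_i^2\,\Theta_{ii}(1-\Theta_{ii})\le2\sum_l\zeta_l^2\,\mu_l\Big(1-\frac{\mu_l}q\Big).
$$

The range of $\Sigma$ is the direction space of $\mathcal N$. For $v$ in that space, Legendre duality gives

$$
-\partial_v^2\kappa=v^\top\Sigma^+v=\max_\zeta\big(2v^\top\zeta-\zeta^\top\Sigma\zeta\big)\ge\sum_l\frac{v_l^2}{2\mu_l(1-\mu_l/q)} .
$$

Coordinates with $\mu_l\in\{0,q\}$ have $v_l=0$ and are omitted. The right side is the second derivative of $-\frac q2\sum_lH(\mu_l/q)$ along $v$. Hence $\partial_v^2\psi\le0$.

The function $\kappa$ is concave and upper semicontinuous, so its boundary values are limits along segments from the relative interior. Thus $\psi$ is concave on all of $\mathcal N$.

The average of $(\tau^l\mathbf c,\tau^l\mathbf d)$ over $l$ is $(\mathbf b,\mathbf b)$. Concavity and (21) prove the lemma. ∎

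### H. Proof of Lemma 4

Let $r=2+\log p$. It suffices to show that $\|\Psi-\mathbb E\Psi\|_r=O(\varepsilon_p)$ for every Lipschitz $\Psi$. The expected maximal deviation over the family is larger by at most the factor $(q+1)^{2K/r}\le e^{2K}$. Replacing a sum by its largest term changes the logarithm by $O(\log p)$.

*General case.* Let $X$ be the largest absolute value of a log-eigenvalue of $S_k$. Each diagonal entry of $S_k^{-1}$ has the law of $1/\chi^2_{q-n+1}$. Therefore

$$
\mathbb Ee^{X/4}\le\mathbb E(\operatorname{tr}S_k)^{1/4}+\mathbb E(\operatorname{tr}S_k^{-1})^{1/4}\le Cp,
$$

which implies $\|X\|_r\le C\log p$.

Resampling one row of $A_k$ changes $S_k$ by a matrix of rank at most two. It thus changes $\Psi$ by at most $2(X+X')$, where $X'$ is the new value of $X$. Reveal the $Kn\le p$ rows of the blocks one at a time. Each martingale difference has $L^r$ norm at most $C\log p$. Burkholder's inequality gives

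$$
\|\Psi-\mathbb E\Psi\|_r\le(r-1)\sqrt p\;C\log p=O(\sqrt p\log^2p).
$$

*The case $n\le(1-\eta)q$.* We may assume that $p$ is large. To first order, a perturbation $\Delta$ of $A_k$ moves $S_k$ by a $\delta$-distance equal to the nuclear norm of $S_k^{-1/2}(\Delta A_k^\top+A_k\Delta^\top)S_k^{-1/2}$. This is at most $2\|S_k^{-1/2}\|_F\|\Delta\|_F$.

Hence $\Psi$ is locally Lipschitz in $A$ outside the set where some block is rank deficient, which has codimension at least two. Its gradient satisfies $\|\nabla\Psi\|^2\le4\sum_k\operatorname{tr}S_k^{-1}$. Moreover,

$$
\|\operatorname{tr}S_k^{-1}\|_{r/2}\le n\,\|1/\chi^2_{q-n+1}\|_{r/2}\le C/\eta .
$$

The Gaussian inequality $\|\Psi-\mathbb E\Psi\|_r\le C\sqrt r\,\big\|\,\|\nabla\Psi\|\,\big\|_r$ of Maurey and Pisier [22] gives the bound $O(\sqrt{\log p})$, which suffices. ∎
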